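# Spectral Bandits for Arbitrary Graph Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral bandits use a graph Laplacian to replace the number of arms by an effective dimension. Their guarantees require smooth rewards and can be vacuous on sparse graphs. In this paper, we allow arbitrary bounded rewards and compete with all *smooth policies*. These are the distributions over nodes with energy at most $\theta$, and they include every community of conductance at most $\theta$. We determine the minimax regret on every weighted graph, for every horizon $T$ and every $\theta\ge2\lambda_2$. Let $\gamma_k=\theta/(\theta+\lambda_k)$, where $\lambda_k$ are the Laplacian eigenvalues. For stochastic and oblivious rewards, the minimax regret is $(T\sum_{k\le T}\gamma_k^2)^{1/2}$ up to logarithmic factors in $T$, so it can be read from the spectrum. For adaptive rewards, it is $\sqrt{d_1T}$ up to universal constants. Here $d_1$ is the value of a semidefinite program, and it equals $\sum_{k\le T}\gamma_k$ on vertex-transitive graphs and for long horizons. Two polynomial-time algorithms attain these rates. The second also recovers the known guarantee against the best node when the rewards are smooth on average.

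## 1. Introduction

*A smooth policy* on a graph is a distribution over the nodes whose square root changes little along the edges. Examples are the uniform distribution on a community with few outgoing edges and a personalized PageRank vector with a small restart rate. The square root of such a policy lies mostly in the span of the first few Laplacian eigenvectors. We study the cost of competing with all smooth policies under bandit feedback.

Our starting point is the work of Valko et al. (2014). They assume that the *reward* is smooth, and bound the regret against the best of $N$ nodes by $\tilde O(\sqrt{dT})$, where the effective dimension $d$ is computed from the eigenvalues. Their aim is to learn on large networks when $T<N$.

Two obstacles limit this approach. First, the learner cannot check smoothness from $T\ll N$ observations. Second, the best node is out of reach on sparse graphs even if the rewards are smooth. In an unweighted graph of bounded degree, the indicator of any node has bounded Laplacian norm. With such a reward placed at a random node, every algorithm has linear regret until $T$ is of order $N$.

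One of their motivating applications suggests a different benchmark. An advertiser on a social network looks for a receptive region of the network, and a single exceptional user matters little. We therefore move the smoothness from the reward to the comparator. The rewards may be arbitrary, and the learner has to do as well as the best smooth policy. This class may contain exponentially many overlapping communities of all sizes.

We show that the complexity of this problem is an effective dimension, with upper and lower bounds that hold for each individual graph. Two dimensions appear. They are truncations of $\operatorname{tr}\Gamma^2$ and $\operatorname{tr}\Gamma$, where $\Gamma$ is the ridge smoother of the Laplacian. The first governs stochastic and oblivious rewards, and the second governs adaptive ones. On lattices, the regret is $\tilde\Theta(\sqrt T)$ up to dimension four in the first case, and only up to dimension two in the second.

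## 2. Setting

Let $\mathcal G$ be a known undirected graph on $N\ge2$ nodes with edge weights $w_{uv}\ge0$. Its Laplacian $\mathcal L$ is given by $f^\top\mathcal Lf=\sum_{\{u,v\}}w_{uv}(f_u-f_v)^2$. Fix node weights $\mu_v>0$ and put
$$M=\operatorname{Diag}(\mu),\qquad L=M^{-1/2}\mathcal LM^{-1/2},\qquad \pi=\mu\Big/\sum_v\mu_v .$$
Unit node weights give $L=\mathcal L$, and degrees give the normalized Laplacian. Let $0=\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $L$, with orthonormal eigenvectors $q_1=\sqrt\pi,q_2,\dots,q_N$.

Squares and square roots of vectors are entrywise. For a matrix, $\operatorname{diag}$ is its diagonal, $\|\cdot\|$ its operator norm, and $\|\cdot\|_*$ its nuclear norm. The positive part of a symmetric matrix is $(\cdot)_+$. The letters $c$ and $C$ denote positive universal constants.

The *energy* of a nonnegative vector $p$ is $\mathcal E(p)=\sqrt p^\top L\sqrt p$, a discrete Fisher information. For $\theta>0$, the smooth policies are
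$$\mathcal P_\theta=\Big\{p\ge0:\ \sum_vp_v=1,\ \mathcal E(p)\le\theta\Big\}.$$
If $p$ is $\pi$ conditioned on a set $S$, then $\mathcal E(p)$ is the conductance $w(S,S^c)/\mu(S)$.

In each round $t\le T$, the environment picks $f_t\in[0,1]^N$ and the learner simultaneously picks a node $v_t$. The learner observes only $f_t(v_t)$. Its pseudo-regret against a policy $p$ is
$$R_T(p)=\mathbb E\sum_{t=1}^T\big(\langle p,f_t\rangle-f_t(v_t)\big).$$
We write $R_T(v)$ when $p$ is the point mass at $v$.

The environment is *stochastic* if the $f_t$ are i.i.d., and *oblivious* if the whole sequence is drawn before the game. It is *adaptive* if $f_t$ may also depend on $v_1,\dots,v_{t-1}$. The corresponding minimax values of $\max_{p\in\mathcal P_\theta}R_T(p)$ are
$$R_T^{\rm sto}\le R_T^{\rm obl}\le R_T^{\rm ada}.$$

Our upper bounds hold for all $\theta$, and our lower bounds assume $\theta\ge2\lambda_2$. Every set with at most half of the node weight has conductance at least $\lambda_2/2$. The assumption thus holds as soon as one such set has conductance at most $\theta/4$.

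## 3. Related Work

The closest setting is that of Valko et al. (2014). Kocák et al. (2020) refined their effective dimension and proved an $\Omega(\sqrt{dT})$ lower bound on specially constructed problems. For kernel bandits, Ma and Scarlett (2026) showed that the information gain determines the regret up to logarithmic factors for general kernels. Valko et al. asked whether adversarial rewards can be handled. Iwazaki (2026) and Zhang et al. (2026) obtained near-optimal bounds for adversarial kernel bandits in which every $f_t$ has a small norm. All these results assume smooth rewards.

Smoothing the benchmark in place of the reward is an idea of Krishnamurthy et al. (2020), developed further by Zhu and Mineiro (2022). Their bounds depend on the largest density of a comparator, which can be of order $N$ in $\mathcal P_\theta$. McMahan and Streeter (2009) and Eldowa et al. (2024) compete with a finite set $\Theta$ of fixed distributions. The latter prove a bound of order $\sqrt{\mathcal CT\log|\Theta|}$, where $\mathcal C$ is a chi-squared capacity, and give lower bounds for three families of sets. For a net of $\mathcal P_\theta$, the factor $\log|\Theta|$ is polynomial in the inverse accuracy, even on a long cycle. Gaps between oblivious and adaptive adversaries are known in other bandit models (Filmus et al., 2024).

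We use several known tools. Running a minimax algorithm on a random subset of arms is standard (e.g., Zhu and Nowak, 2020), and so is sampling nodes by their spectral leverage scores (Puy et al., 2018). Our second algorithm is a matrix form of INF (Audibert and Bubeck, 2009; Abernethy et al., 2015), with the square-root regularizer of Allen-Zhu et al. (2015). Kotłowski and Neu (2019) use density matrices in a different bandit problem.

The rounding in Lemma 5 follows the higher-order Cheeger inequality of Louis et al. (2012); see also Lee et al. (2014). Our lower bounds make exploration costly, as in Lattimore (2015). The adaptive one uses an informed opponent who tracks the learner's posterior, in the spirit of Aumann and Maschler (1995).

## 4. Spectral Bandits with Arbitrary Rewards

Define
$$\Gamma=\theta(\theta I+L)^{-1},\qquad \gamma_k=\frac{\theta}{\theta+\lambda_k}.$$
Since $\Gamma^{-1}=I+L/\theta$, every $p\in\mathcal P_\theta$ can be written as
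$$\sqrt p=\Gamma^{1/2}x\quad\text{with}\quad\|x\|^2\le2. \tag{1}$$
Both algorithms rely on this ellipsoid.

### 4.1. Effective dimensions

**Definition 1.** Let $m=\min(T,N)$. Call a matrix $K$ *feasible* if $0\preceq K\preceq I$ and $\operatorname{diag}K\le Tp$ for some $p\in\mathcal P_\theta$. The **effective dimensions** are
$$d_1=\max_{K\text{ feasible}}\operatorname{tr}(K\Gamma),\qquad d_2=\sum_{k=1}^m\gamma_k^2 .$$

These are finite-horizon versions of $\operatorname{tr}\Gamma$ and $\operatorname{tr}\Gamma^2$, two classical notions of degrees of freedom in ridge regression (Bach, 2013). Let $k_*$ be the largest $k\le m$ with $(k-1)\lambda_k\le\theta T$. This has the same form as the effective dimension of Valko et al. Lemma 2 shows that
$$\sum_{k=1}^{k_*}\gamma_k\ \le\ d_1\ \le\ \sum_{k=1}^m\gamma_k. \tag{2}$$
In particular, $1\le d_1\le T$. The upper bound is an equality if $T\ge1/\min_v\pi_v$, which means $T\ge N$ for unit node weights. It is also an equality for every $T$ if the weighted graph is vertex-transitive and $\mu$ is constant.

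### 4.2. SpectralSampler

Our first algorithm samples a set of nodes once and ignores the rest of the graph. The number of eigenvectors it uses is random: each of the batches $1,\dots,5$ involves $q_k$ with probability $\gamma_k$. For $\tau\in[0,1)$, let $P_\tau$ be the projection onto the span of $\{q_k:\gamma_k>\tau\}$, and let $k(\tau)$ be its rank.

> **Algorithm 1: SpectralSampler**
>
> **Input:** $L$, $\theta$, $T$.
>
> 1. Set $\tau_0=1/8$ and $n_0=\lceil8\log T\rceil$.
> 2. For $j=1,\dots,5$, set $n_j=1$ and draw $\tau_j$ independently and uniformly from $[0,1)$.
> 3. For $j=0,\dots,5$, draw $n_jk(\tau_j)$ independent nodes from the distribution $\operatorname{diag}(P_{\tau_j})/k(\tau_j)$. Let $\mathcal A$ be the set of all drawn nodes.
> 4. Run INF on $\mathcal A$, that is, Algorithm 2 on these nodes with $H=\sqrt{|\mathcal A|}\,I$.

**Theorem 1.** *For every graph, all node weights, and all $\theta$ and $T$, SpectralSampler satisfies*
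$$\max_{p\in\mathcal P_\theta}R_T(p)\le C\sqrt{d_2T\log(eT)}$$
*in every oblivious environment. If $\theta\ge2\lambda_2$, then*
$$c\sqrt{\frac{d_2T}{\log^3(eT)}}\ \le\ R_T^{\rm sto}\ \le\ R_T^{\rm obl}\ \le\ C\sqrt{d_2T\log(eT)}.$$

**Remark 1.** Neither the eigenvectors nor a factor $\log N$ appear in these bounds. Two graphs with the same first $T$ eigenvalues have the same minimax regret within a factor $C\log^2(eT)$.

### 4.3. SpectralINF

An adaptive environment can discover $\mathcal A$ and lower the rewards there. Our second algorithm keeps all nodes in play. It samples from the diagonal of a squared resolvent.

> **Algorithm 2: SpectralINF**
>
> **Input:** a matrix $H\succ0$ and $T$.
>
> For $t=1,\dots,T$:
>
> 1. Set $Z_t=(1+t/T)H+T^{-1/2}\operatorname{Diag}\big(\sum_{j<t}\hat\ell_j\big)$.
> 2. Find the unique $\nu_t$ for which $X_t=(Z_t+\nu_tI)^{-1}$ is positive definite and $\operatorname{tr}X_t^2=1$.
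> 3. Draw $v_t$ from $p_t=\operatorname{diag}X_t^2$ and observe $f_t(v_t)$.
> 4. Set $\hat\ell_t=(1-f_t(v_t))\,e_{v_t}/p_t(v_t)$.

To choose $H$, put $\varepsilon=\sqrt{d_1/T}$ and split
$$\Gamma_>=\sum_{k:\gamma_k>\varepsilon}\gamma_kq_kq_k^\top,\qquad\Gamma_\le=\Gamma-\Gamma_>.$$
Let $D$ be a nonnegative diagonal matrix that minimizes
$$\operatorname{tr}(\Gamma_\le-D)_++T\max_{p\in\mathcal P_\theta}\sum_vp_vD_{vv}, \tag{3}$$
and set
$$W=(\Gamma_\le-D)_+,\qquad H=\sqrt{d_1}\,\Big(\Gamma_>+W+\frac{d_1}NI\Big)^{-1}. \tag{4}$$

**Theorem 2.** *For every graph, all node weights, and all $\theta$ and $T$, SpectralINF with the matrix (4) satisfies*
$$\max_{p\in\mathcal P_\theta}R_T(p)\le22\sqrt{d_1T}$$
*in every adaptive environment. If $\theta\ge2\lambda_2$, then*
$$c\sqrt{d_1T}\ \le\ R_T^{\rm ada}\ \le\ 22\sqrt{d_1T}.$$

**Remark 2.** On a graph without edges, every policy is smooth and $d_1=d_2=\min(T,N)$. Theorem 2 then gives the minimax rate of the $N$-armed bandit.

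### 4.4. Scalability and computational complexity

SpectralSampler needs at most the first $T$ eigenvectors. If one of its batches has $k(\tau_j)>T$, the analysis charges it the full regret $T$, so it may play arbitrarily. After the sampling step, its cost does not depend on $N$.

By Lemma 1 below, $d_1$ and $D$ are solutions of semidefinite programs of polynomial size. Each round of SpectralINF takes one eigendecomposition and one scalar root search. When $d_1=\operatorname{tr}\Gamma$, the programs are unnecessary: Lemma 3 with $H=\sqrt{d_1}(I+L/\theta)$ gives regret at most $6\sqrt{d_1T}$.

## 5. Analysis

We first state the properties of the effective dimension (Section 5.1) and a regret bound that is quadratic in $\sqrt p$ (Section 5.2). We then prove the upper bounds (Sections 5.3 and 5.4) and the lower bounds (Sections 5.5 and 5.6). All lemmas are proved in the supplementary material.

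### 5.1. Effective dimension

**Lemma 1.** *If $\rho\succeq0$, then $\mathcal E(\operatorname{diag}\rho)\le\operatorname{tr}(\rho L)$. In particular, $\mathcal E(\psi^2)\le\psi^\top L\psi$ for every vector $\psi$, the energy is subadditive, and*
$$\mathcal P_\theta=\{\operatorname{diag}\rho:\ \rho\succeq0,\ \operatorname{tr}\rho=1,\ \operatorname{tr}(\rho L)\le\theta\}$$
*is convex and compact.*

**Lemma 2.** *The bounds (2) hold, with equality in the two cases stated there. Moreover, $\operatorname{tr}\Gamma_>\le d_1$, and the minimum of (3) is attained and is at most $d_1$.*

### 5.2. A quadratic regret bound

**Lemma 3.** *For every $H\succ0$, every adaptive environment, and every $\psi\in\mathbb R^N$, SpectralINF satisfies*
$$\sum_v\psi_v^2R_T(v)\le\sqrt T\Big(2\psi^\top H\psi+\frac54\|\psi\|^2\operatorname{tr}H^{-1}\Big).$$

In particular, with $n$ arms and $H=\sqrt n\,I$, the regret against each arm is at most $4\sqrt{nT}$.

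### 5.3. Cumulative regret of SpectralSampler

The next lemma shows that $\mathcal A$ meets any set about as often as any smooth policy does, or more often.

**Lemma 4.** *For every set $S$ of nodes and every $p\in\mathcal P_\theta$,*
$$\mathbb P(\mathcal A\cap S\ne\emptyset)\ge p(S)-1/T .$$

*Proof of Theorem 1, upper bound.* Condition on the reward sequence and let $F=\sum_tf_t$. By Lemma 4,
$$\mathbb E\max_{v\in\mathcal A}F(v)=\int_0^T\mathbb P\big(\mathcal A\cap\{F>y\}\ne\emptyset\big)\,dy\ge\langle p,F\rangle-1 .$$
Given $\mathcal A$, the regret against its best node is at most $\min(T,4\sqrt{|\mathcal A|T})$. Let $\bar k(\tau)=\min(k(\tau),T)$. Subadditivity of the square root gives
$$R_T(p)\le1+4\sqrt T\Big(\sqrt{n_0\bar k(1/8)}+5\int_0^1\sqrt{\bar k(\tau)}\,d\tau\Big).$$
Since $\bar k(\tau)$ counts the indices $k\le m$ with $\gamma_k>\tau$, we have $\bar k(1/8)\le64d_2$. By Cauchy–Schwarz,
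$$\int_0^1\sqrt{\bar k(\tau)}\,d\tau=\sum_{k\le m}\gamma_k\big(\sqrt k-\sqrt{k-1}\big)\le\sum_{k\le m}\frac{\gamma_k}{\sqrt k}\le\sqrt{d_2\log(eT)}.$$
The claim follows because $d_2\ge1$. ∎

### 5.4. Cumulative regret of SpectralINF

*Proof of Theorem 2, upper bound.* We may assume $\varepsilon\le1/22$, since otherwise $T\le22\sqrt{d_1T}$. By Lemma 2,
$$\operatorname{tr}H^{-1}\le3\sqrt{d_1},\qquad\sum_vp_vD_{vv}\le\varepsilon^2\quad\text{for all }p\in\mathcal P_\theta .$$
By construction, $\Gamma_\le\preceq W+D$ and $\|W\|\le\|\Gamma_\le\|\le\varepsilon$.

Fix $p\in\mathcal P_\theta$. Splitting $x$ in (1) along the ranges of $\Gamma_>$ and $\Gamma_\le$ gives
$$\sqrt p=\Gamma_>^{1/2}x'+\Gamma_\le^{1/2}x'',\qquad\|x'\|^2+\|x''\|^2\le2 .$$
Recall that $AA^\top\preceq BB^\top$ implies $A=BJ$ for some $J$ with $\|J\|\le1$ (Douglas, 1966). Taking $A=\Gamma_\le^{1/2}$ and $B=[W^{1/2},D^{1/2}]$, we obtain
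$$\Gamma_\le^{1/2}x''=W^{1/2}a+D^{1/2}b,\qquad\|a\|^2+\|b\|^2\le\|x''\|^2 .$$

Let $r=D^{1/2}b$ and $\psi=\sqrt p-r=\Gamma_>^{1/2}x'+W^{1/2}a$. Then $\psi\psi^\top\preceq2(\Gamma_>+W)$, so $\psi^\top H\psi\le2\sqrt{d_1}$. The remainder satisfies
$$\sum_v\sqrt{p_v}\,|r_v|\le\varepsilon\|b\|\le\sqrt2\,\varepsilon,\qquad\|r\|\le\|\Gamma_\le^{1/2}x''\|+\|W^{1/2}a\|\le2\sqrt{2\varepsilon}.$$
Hence $\|p-\psi^2\|_1\le2\sqrt2\,\varepsilon+8\varepsilon\le11\varepsilon$, and therefore $\|\psi\|^2\le3/2$. Since $|R_T(v)|\le T$, Lemma 3 yields
$$R_T(p)\le11\varepsilon T+\sqrt{d_1T}\Big(4+\frac54\cdot\frac32\cdot3\Big)\le22\sqrt{d_1T}.\qquad∎$$

### 5.5. Lower bound for stochastic rewards

We hide the reward on the support of a random smooth vector that rarely covers any given node.

**Lemma 5.** *There is a universal $C_0\ge1$ such that, for every $k\le N$, some random unit vector $\psi$ satisfies $\psi^\top L\psi\le C_0\lambda_k\log(ek)$ almost surely and $\mathbb P(\psi_v\ne0)\le C_0/k$ for every $v$.*

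*Proof of Theorem 1, lower bound.* We show that for every $k\le m$,
$$R_T^{\rm sto}\ge c\,\gamma_k\sqrt{kT}\big/\log(ek). \tag{5}$$
This suffices, because $d_2\le\log(eT)\max_{k\le m}k\gamma_k^2$.

**Comparators.** Let $V^+=\{v:q_2(v)>0\}$ and let $V^-$ be its complement. The positive and negative parts $q^\pm$ of $q_2$ are nonzero, since $q_2\perp\sqrt\pi$. The off-diagonal entries of $L$ are nonpositive, so
$$(q^+)^\top Lq^+\le(q^+)^\top Lq_2=\lambda_2\|q^+\|^2,$$
and likewise for $q^-$. Thus each $V^\pm$ supports a policy $p^\pm$ of energy at most $\lambda_2\le\theta/2$.

Take $\psi$ from Lemma 5. One of the two sides, say $V^-$, carries at least half of $\psi^2$ with probability at least $1/2$. Condition on this event, and let $S=\{v\in V^-:\psi_v\ne0\}$. Then $\mathbb P(v\in S)\le2C_0/k$. Put
$$\alpha=\frac{\gamma_k}{2C_0\log(ek)},\qquad p=(1-\alpha)p^++\alpha\psi^2 .$$
Lemma 1 and $\gamma_k\lambda_k\le\theta$ show that $p\in\mathcal P_\theta$.

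**Environments.** Let $\Delta=\frac14\sqrt{k/T}$. Environment $S$ has independent Bernoulli rewards, with mean $1/2$ on $V^+$, mean $1/2+\Delta$ on $S$, and mean $1/2-\Delta$ on $V^-\setminus S$. Environment $\emptyset$ is defined in the same way.

Fix an algorithm with worst-case regret $R$, and let $n_S$ be its number of pulls in $S$. Comparing with $p^+$ in environment $\emptyset$ and with $p$ in environment $S$ gives
$$R\ge\Delta\,\mathbb E_\emptyset n_{V^-},\qquad R\ge\alpha\Delta T/2-\Delta\,\mathbb E_Sn_S. \tag{6}$$

**Change of measure.** The chain rule gives $\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_S)\le22\Delta^2\,\mathbb E_\emptyset n_S$ for the laws of the history. Pointwise, $\mathbb P_S\le2\mathbb P_\emptyset+2(\sqrt{\mathbb P_S}-\sqrt{\mathbb P_\emptyset})^2$. The squared differences sum to at most the KL divergence. Since $n_S\le T$,
$$\mathbb E_Sn_S\le(2+44\Delta^2T)\,\mathbb E_\emptyset n_S\le5k\,\mathbb E_\emptyset n_S .$$
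By the first inequality in (6), the average of $\mathbb E_\emptyset n_S$ over $\psi$ is at most $2C_0R/(k\Delta)$. Averaging the second inequality then gives $R\ge\alpha\Delta T/2-10C_0R$, which proves (5). ∎

### 5.6. Lower bound for adaptive rewards

The environment hides a Gaussian vector, which determines both the rewards and the comparator. It centers the rewards by the learner's posterior, so the learner never profits from what it knows. It also charges a toll $\kappa_v$ at node $v$, which offsets the harm that a pull of $v$ does to the comparator. The next lemma supplies the parameters.

**Lemma 6.** *There are a vector $s\ge\sqrt\pi$ and $N\times N$ matrices $G$ and $U$, with rows $G_v^\top$ and $u_v^\top$, such that the following holds for $A=U^\top\operatorname{Diag}(s)G$ and $\kappa_v=Tu_v^\top Au_v$.*

*(a) $\|s\|^2\le2$, $\ s^\top Ls\le\theta$, and $\operatorname{tr}(G^\top\Gamma^{-1}G)\le1$.*

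*(b) $\|u_v\|\le1$ and $\sum_vs_v^2u_vu_v^\top\preceq I/T$.*

*(c) $A\succeq0$, $\ \operatorname{tr}A\ge\varepsilon/2$, and $0\le\kappa_v\le1$.*

*(d) $\sum_vs_v^2\kappa_v\le\varepsilon$ and $\sum_v\|G_v\|^2\kappa_v\le\varepsilon$.*

*(e) $\mathbb E\|U^\top\operatorname{Diag}(Gz)G\|_*\le\varepsilon$ for $z\sim\mathcal N(0,I)$.*

*Proof of Theorem 2, lower bound.* Fix an algorithm with worst-case regret $R\ge0$. Let $\Delta=1/8$ and $\beta=\Delta^3/2$.

**Environment.** Draw $z\sim\mathcal N(0,I)$ and independent standard normal variables $\zeta_1,\dots,\zeta_T$. Define
$$Y_{t,v}=\Delta\langle u_v,z\rangle+\zeta_t,\qquad\Sigma_t=\Big(I+\Delta^2\sum_{j<t}u_{v_j}u_{v_j}^\top\Big)^{-1},\qquad\hat z_t=\Delta\Sigma_t\sum_{j<t}Y_{j,v_j}u_{v_j}.$$
With $\sigma_{t,v}^2=1+\Delta^2u_v^\top\Sigma_tu_v$, set
$$g_t(v)=\frac{\sigma_{t,v}}{\mathbb E|\zeta_1|}\operatorname{sign}\big(Y_{t,v}-\Delta\langle u_v,\hat z_t\rangle\big),\qquad f_t(v)=\frac12+\frac{g_t(v)-\beta\kappa_v}6 .$$
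By (b) and (c), $|g_t(v)|\le2$ and $f_t(v)\in[0,1]$. For each fixed $z$, this is an adaptive environment.

Let $\mathcal F_t$ be generated by the learner's random seed and $(Y_{j,v_j})_{j<t}$. These determine the observed rewards, so $v_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the law of $z$ is $\mathcal N(\hat z_t,\Sigma_t)$. For every polynomial $\varphi$ of degree at most two,
$$\mathbb E[\varphi(z)g_t(v)\mid\mathcal F_t]=\Delta\langle\nabla\varphi(\hat z_t),\Sigma_tu_v\rangle. \tag{7}$$
To see this, let $Y=Y_{t,v}-\Delta\langle u_v,\hat z_t\rangle$, which is conditionally $\mathcal N(0,\sigma_{t,v}^2)$. Write $z=\hat z_t+\Delta\Sigma_tu_vY/\sigma_{t,v}^2+z'$, where $z'$ is centered and independent of $Y$. Averaged over $z'$, $\varphi(z)$ is a quadratic polynomial in $Y$. Only its linear term is correlated with $\operatorname{sign}Y$, and $\mathbb E[Yg_t(v)\mid\mathcal F_t]=\sigma_{t,v}^2$.

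**Comparator.** Put
$$\psi=s+\frac14Gz,\qquad\xi=1+\frac{\psi^\top L\psi}\theta,\qquad Q=\|\psi\|^2+\xi,\qquad p_z=\frac{\psi^2+\xi\pi}Q .$$
By Lemma 1, $\mathcal E(p_z)\le\psi^\top L\psi/Q\le\theta$, so $p_z\in\mathcal P_\theta$ for every $z$. We have $Q\ge1$, and (a) gives $\mathbb E\xi\le33/16$ and $\mathbb EQ\le5$. Since $Q$ is a sum of squares of possibly noncentered Gaussian variables, $\mathbb EQ^2\le3(\mathbb EQ)^2\le81$.

For each $z$, the regret against $p_z$ is at most $R$. Multiply this inequality by $6Q$ and average over $z$. With $n=\mathbb E\sum_t\kappa_{v_t}$, and using $Q\ge1$ for the last term, we get
$$30R\ge\sum_t\mathbb E\langle\psi^2,g_t\rangle+\sum_t\mathbb E\big[\xi\langle\pi,g_t\rangle\big]-\mathbb E\Big[Q\sum_tg_t(v_t)\Big]-\beta T\,\mathbb E\langle\psi^2+\xi\pi,\kappa\rangle+\beta n. \tag{8}$$

**First term.** By (7),
$$\mathbb E[\langle\psi^2,g_t\rangle\mid\mathcal F_t]=\frac\Delta2\Big(\operatorname{tr}(A\Sigma_t)+\frac14\operatorname{tr}\big(U^\top\operatorname{Diag}(G\hat z_t)G\,\Sigma_t\big)\Big).$$
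Since $\Sigma_t\succeq I-\Delta^2\sum_{j<t}u_{v_j}u_{v_j}^\top$, property (c) gives $\mathbb E\operatorname{tr}(A\Sigma_t)\ge\varepsilon/2-\Delta^2n/T$. The second trace has expected absolute value at most $\varepsilon$. This follows from $\|\Sigma_t\|\le1$, property (e), and Jensen's inequality for $\hat z_t=\mathbb E[z\mid\mathcal F_t]$. The first term of (8) is therefore at least $\Delta\varepsilon T/8-\beta n$.

**Second term.** By (b) and $s^2\ge\pi$, we have $\|\sum_v\pi_vu_v\|\le T^{-1/2}$. Let $\hat\psi=s+G\hat z_t/4$. By (a), $\|L^{1/2}G\|^2\le\theta$, so
$$\|\nabla\xi(\hat z_t)\|=\frac{\|G^\top L\hat\psi\|}{2\theta}\le\frac12\sqrt{\hat\psi^\top L\hat\psi/\theta}.$$
The right-hand side has expectation at most $1$ by Jensen's inequality. By (7), the second term is at least $-\sqrt T$.

**Third term.** By (7) with $\varphi=1$, the $g_t(v_t)$ are martingale differences. They are bounded by $2$, so Cauchy–Schwarz gives $\mathbb E[Q\sum_tg_t(v_t)]\le18\sqrt T$.

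**Fourth term.** We have $\mathbb E\psi_v^2=s_v^2+\|G_v\|^2/16$ and $\pi\le s^2$. Hence (d) gives $\mathbb E\langle\psi^2+\xi\pi,\kappa\rangle\le4\varepsilon$.

The two terms $\beta n$ cancel, and (8) becomes
$$30R\ge\Big(\frac\Delta8-2\Delta^3\Big)\varepsilon T-19\sqrt T=\frac3{256}\sqrt{d_1T}-19\sqrt T .$$
Finally, (5) with $k=1$ gives $R\ge c\sqrt T$, which absorbs the last term. ∎

## 6. Examples

### 6.1. Clustered graphs

For every $k<N$, we have $d_2\le k+T\gamma_{k+1}^2$ and $d_1\le k+T\gamma_{k+1}$. Against all communities of conductance at most $\theta$, whatever their sizes, the two algorithms therefore have regret
$$\tilde O\Big(\sqrt{kT}+T\frac\theta{\lambda_{k+1}}\Big)\qquad\text{and}\qquad O\Big(\sqrt{kT}+T\sqrt{\frac\theta{\lambda_{k+1}}}\Big).$$
If the graph consists of $k$ bounded-degree expanders joined by a few edges, then $\lambda_{k+1}$ is bounded below by a constant. For small $\theta$, both bounds become informative once $T\gg k$, however large $N$ is.

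### 6.2. Lattices

Consider the torus $\mathbb Z_n^r$ with unit weights, $n\ge3$, $\theta=2\lambda_2$, and $2\le T\le N=n^r$. Its eigenvalues satisfy $\lambda_k\asymp\lambda_2k^{2/r}$ for $k\ge2$, so $\gamma_k\asymp k^{-2/r}$. The graph is vertex-transitive, so the upper bound in (2) is an equality. We obtain the following minimax rates, with constants that depend only on $r$.

| Dimension | Stochastic or oblivious | Adaptive |
|---|---|---|
| $r=1$ | $\tilde\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| $r=2$ | $\tilde\Theta(\sqrt T)$ | $\Theta(\sqrt{T\log T})$ |
| $r=3,4$ | $\tilde\Theta(\sqrt T)$ | $\Theta(T^{1-1/r})$ |
| $r\ge5$ | $\tilde\Theta(T^{1-2/r})$ | $\Theta(T^{1-1/r})$ |

### 6.3. The best node

Competing with smooth policies also gives a guarantee for the original benchmark. Let $\lambda_k^{\mathcal L}$ be the eigenvalues of $\mathcal L$. The following corollary is proved in the supplementary material.

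**Corollary 1.** *There are $\mu$ and $\theta$, depending only on $\mathcal G$ and $T$, with the following property. In any adaptive environment whose average reward $\bar f=\frac1T\mathbb E\sum_tf_t$ satisfies $\bar f^\top\mathcal L\bar f\le b^2$, SpectralINF has*
$$\max_vR_T(v)\le\Big(b+22\sqrt{\log(2N)}\Big)\sqrt{T\min_{k<N}\Big(k+\frac{2T}{\lambda^{\mathcal L}_{k+1}}\Big)}.$$

Let $d<N$ be the effective dimension of Valko et al. with a regularizer $\lambda\le\lambda^{\mathcal L}_{d+1}$. Then the minimum is at most $d+4d\log(1+T/\lambda)$. This recovers the $\tilde O(\sqrt{dT})$ rate of their SpectralEliminator in expectation. The algorithm does not need to know $b$, and no individual $f_t$ has to be smooth.

## 7. Conclusion

We studied bandits on graphs with arbitrary rewards and smooth comparators. On every graph, the minimax regret is $\sqrt{d_2T}$ up to logarithmic factors for stochastic and oblivious rewards, and $\sqrt{d_1T}$ up to universal constants for adaptive rewards. In this setting, the effective dimension is thus both an upper and a lower bound on the difficulty of a given graph.

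The bounds of Theorem 1 differ by a factor of order $\log^2T$, which we have not closed. The range $\theta<2\lambda_2$, high-probability guarantees, and the cost of adapting to an unknown $\theta$ are also left for future work.

## Supplementary Material

### Effective dimension

*Proof of Lemma 1.* We have $\rho_{uv}\le\sqrt{\rho_{uu}\rho_{vv}}$, with equality for $u=v$, and $L_{uv}\le0$ for $u\ne v$. This proves the first claim. Taking $\rho=\psi\psi^\top$ and $\rho=\sqrt p\sqrt p^\top+\sqrt{p'}\sqrt{p'}^\top$ gives the next two. The description of $\mathcal P_\theta$ follows from the first claim and the choice $\rho=\sqrt p\sqrt p^\top$. ∎

*Proof of Lemma 2.* A matrix $0\preceq K\preceq I$ is feasible whenever
$$\operatorname{tr}K\le T\quad\text{and}\quad\operatorname{tr}(KL)\le\theta T. \tag{9}$$
Indeed, $p=\operatorname{diag}K/T+(1-\operatorname{tr}K/T)\pi$ is then in $\mathcal P_\theta$ by Lemma 1.

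The projection onto $q_1,\dots,q_{k_*}$ satisfies (9), which gives the lower bound in (2). For a feasible $K$, the numbers $q_k^\top Kq_k$ lie in $[0,1]$ and sum to at most $T$. This gives the upper bound.

If $T\min_v\pi_v\ge1$, then $K=I$ is feasible with $p=\pi$. In the vertex-transitive case, average $\sum_{k\le m}q_kq_k^\top$ over the automorphisms. This preserves $\operatorname{tr}(K\Gamma)$ and makes every diagonal entry equal to $m/N\le T\pi_v$.

Next, let $P$ be the projection onto the range of $\Gamma_>$, and let $\sigma=\operatorname{tr}(P\Gamma^{-1})=\operatorname{tr}P+\operatorname{tr}(PL)/\theta$. If $\sigma>T$, then $TP/\sigma$ satisfies (9), and
$$d_1\ge T\,\frac{\sum_{\gamma_k>\varepsilon}\gamma_k}{\sum_{\gamma_k>\varepsilon}\gamma_k^{-1}}>T\varepsilon^2=d_1,$$
a contradiction. Hence $P$ itself satisfies (9), and $\operatorname{tr}\Gamma_>=\operatorname{tr}(P\Gamma)\le d_1$.

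Finally, (3) is the maximum of $\operatorname{tr}(K(\Gamma_\le-D))+T\sum_vp_vD_{vv}$ over the compact convex set $\{0\preceq K\preceq I\}\times\mathcal P_\theta$. By the minimax theorem, its infimum over $D$ equals the maximum of $\operatorname{tr}(K\Gamma_\le)$ over feasible $K$. This is at most $d_1$. The infimum is attained because (3) is continuous and at least $T\sum_v\pi_vD_{vv}$. ∎

### SpectralINF

*Proof of Lemma 3.* By homogeneity, assume $\|\psi\|=1$. For $A\succ0$ and symmetric $Y$, expanding $\|A^{1/2}Y-A^{-1/2}\|_F^2\ge0$ gives
$$\operatorname{tr}(AY^2)-2\operatorname{tr}Y\ge-\operatorname{tr}A^{-1}, \tag{10}$$
with equality at $Y=A^{-1}$. Define
$$\Phi(Z)=\min\{\operatorname{tr}(ZY^2)-2\operatorname{tr}Y:\ Y=Y^\top,\ \operatorname{tr}Y^2=1\}.$$
By (10), $\Phi(Z)\ge-\nu-\operatorname{tr}(Z+\nu I)^{-1}$ whenever $Z+\nu I\succ0$. Equality holds for $(Z_t,\nu_t)$, and $X_t$ is a minimizer.

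Let $\eta=T^{-1/2}$ and $\ell_t=1-f_t$. Put $Z_0'=H$ and $Z_t'=Z_t+\eta\operatorname{Diag}(\hat\ell_t)$. Since $Z_t=Z_{t-1}'+H/T$, the choice $Y=X_t$ gives
$$\Phi(Z_t)-\Phi(Z_{t-1}')\ge\operatorname{tr}(HX_t^2)/T .$$
Now bound $\Phi(Z_t')$ from below using $\nu=\nu_t$. With $v=v_t$, the Sherman–Morrison formula and $(X_t^2)_{vv}=p_t(v)$ give
$$\Phi(Z_t')-\Phi(Z_t)\ge\frac{\eta\ell_t(v)}{1+\eta\ell_t(v)(X_t)_{vv}/p_t(v)}\ge\eta\ell_t(v)-\frac{(X_t)_{vv}}{Tp_t(v)} .$$
The last fraction has conditional mean $\operatorname{tr}X_t/T$. By (10) with $A=2H$, we have $\operatorname{tr}(HX_t^2)-\operatorname{tr}X_t\ge-\frac14\operatorname{tr}H^{-1}$. Summing over $t$ and using $\Phi(H)\ge-\operatorname{tr}H^{-1}$,
$$\mathbb E\,\Phi(Z_T')\ge\eta\,\mathbb E\sum_t\ell_t(v_t)-\frac54\operatorname{tr}H^{-1}.$$
On the other hand, the choice $Y=\psi\psi^\top$ and the unbiasedness of $\hat\ell_t$ give
$$\mathbb E\,\Phi(Z_T')\le2\psi^\top H\psi+\eta\,\mathbb E\sum_t\langle\psi^2,\ell_t\rangle .$$
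Combine the two bounds and divide by $\eta$. ∎

### SpectralSampler

*Proof of Lemma 4.* Assume $S\neq\emptyset$. Let $a(\tau)\in[0,1]$ be the operator norm of the principal submatrix of $P_\tau$ on $S$. It is nonincreasing in $\tau$. By (1) and the identity $\Gamma=\int_0^1P_\tau\,d\tau$,
$$p(S)\le2\|\Gamma_{SS}\|\le2\int_0^1a(\tau)\,d\tau. \tag{11}$$
We have $\sum_{v\in S}(P_\tau)_{vv}\ge a(\tau)$. Given $\tau_j$, batch $j$ therefore misses $S$ with probability at most $e^{-n_ja(\tau_j)}$.

Suppose that $p(S)\le1/2$. Since $1-e^{-a}\ge0.6a$ on $[0,1]$, inequality (11) shows that each of the batches $1,\dots,5$ meets $S$ with probability at least $0.3p(S)$. All five miss $S$ with probability at most $e^{-1.5p(S)}\le1-p(S)$.

Suppose that $p(S)>1/2$. Then $1/4<\int_0^1a\le1/8+a(1/8)$. Batch $0$ thus misses $S$ with probability at most $e^{-n_0/8}\le1/T$. ∎

### Lower bounds

*Proof of Lemma 5.* Let $Z$ be standard normal. For $\tau\ge1$, put $h(y)=(|y|-\tau)_+$ and $\omega=\mathbb P(|Z|>\tau)$. Given $|Z|>\tau$, the variable $\tau h(Z)$ has density proportional to $\exp(-y-y^2/(2\tau^2))$ on $y>0$. Its second and fourth moments lie between positive universal constants. Hence, for a universal $C_1\ge1$,
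$$\frac\omega{\mathbb Eh^2}\le C_1\tau^2,\qquad\frac{\mathbb Eh^4}{(\mathbb Eh^2)^2}\le\frac{C_1}\omega .$$
If $k\le16C_1/\mathbb P(|Z|>1)$, take $\psi=q_1$ and $C_0$ large enough. Otherwise, choose $\tau\ge1$ with $\omega=16C_1/k$. Then $\tau^2\le2\log(2k)$.

Let $x_v=(q_1(v),\dots,q_k(v))$, which is nonzero, and let $r_{uv}$ be the cosine between $x_u$ and $x_v$. By orthonormality,
$$\sum_v\|x_v\|^2=\sum_{u,v}\langle x_u,x_v\rangle^2=k .$$
Draw $g\sim\mathcal N(0,I_k)$, and set
$$Z_v=\frac{\langle g,x_v\rangle}{\|x_v\|},\qquad y_v=\frac{\|x_v\|\,h(Z_v)}{\sqrt{\mathbb Eh^2}}.$$
Then $\mathbb P(y_v\ne0)=\omega$ and $\mathbb E\|y\|^2=k$.

The function $h^2$ is even, so its Hermite expansion has no linear term. It follows that $\operatorname{Cov}(h(Z_u)^2,h(Z_v)^2)\le r_{uv}^2\,\mathbb Eh^4$. Thus $\operatorname{Var}\|y\|^2\le C_1k/\omega=k^2/16$, and Chebyshev's inequality gives $\mathbb P(\|y\|^2<k/2)\le1/4$.

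Let $\hat h_j$ be the coefficients of $h$ in the orthonormal Hermite basis. Since $1-r^j\le j(1-r)$ on $[-1,1]$ and $\sum_jj\hat h_j^2=\mathbb E(h')^2=\omega$,
$$\mathbb Eh^2-\mathbb E\,h(Z_u)h(Z_v)=\sum_j\hat h_j^2(1-r_{uv}^j)\le(1-r_{uv})\,\omega .$$
With $a_v=\|x_v\|/\sqrt{\mu_v}$, this implies
$$\mathbb E\Big(\frac{y_u}{\sqrt{\mu_u}}-\frac{y_v}{\sqrt{\mu_v}}\Big)^2\le(a_u-a_v)^2+2C_1\tau^2a_ua_v(1-r_{uv})\le C_1\tau^2\Big\|\frac{x_u}{\sqrt{\mu_u}}-\frac{x_v}{\sqrt{\mu_v}}\Big\|^2 .$$
Summing with the weights $w_{uv}$ gives $\mathbb E\,y^\top Ly\le C_1\tau^2k\lambda_k$.

By Markov's inequality, with probability at least $1/2$ we have both $\|y\|^2\ge k/2$ and $y^\top Ly\le4C_1\tau^2k\lambda_k$. Let $\psi$ be $y/\|y\|$ conditioned on this event. Then $\psi^\top L\psi\le16C_1\lambda_k\log(2k)$ and $\mathbb P(\psi_v\ne0)\le32C_1/k$. ∎

*Proof of Lemma 6.* We distinguish two cases.

- *Case 1:* $\operatorname{tr}\Gamma_>\ge d_1/2$. Let $\Gamma'=\Gamma_>$, let $B$ be the projection onto its range, and let $\bar p=\operatorname{diag}(\Gamma_>^2)/d_1$.
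- *Case 2:* $\operatorname{tr}\Gamma_><d_1/2$. Let $K$ attain the maximum in Definition 1, with policy $\bar p$. Let $\Gamma'=\Gamma_\le$ and $B=K^{1/2}$.

In both cases, $0\preceq B\preceq I$ and $d_1/2\le\operatorname{tr}(B\Gamma'B)\le d_1$. In Case 1 this uses Lemma 2. Define
$$G=\frac{\Gamma'B}{\sqrt{d_1}},\qquad s=\sqrt{\bar p+\pi},\qquad U=\frac{\operatorname{Diag}(s)^{-1}B}{\sqrt T}.$$
Then $A=B\Gamma'B/\sqrt{d_1T}\succeq0$, $\ \varepsilon/2\le\operatorname{tr}A\le\varepsilon$, and $\kappa_v=(BAB)_{vv}/s_v^2\ge0$.

(a) We have $\operatorname{tr}(G^\top\Gamma^{-1}G)=\operatorname{tr}(B\Gamma'B)/d_1\le1$. In Case 1, $\bar p=\operatorname{diag}(GG^\top)$, so $\bar p$ has mass at most $1$ and energy at most $\theta$ by Lemma 1. In Case 2, the same holds because $\bar p\in\mathcal P_\theta$. The bounds on $s$ follow from subadditivity and $\mathcal E(\pi)=0$.

(b) We have $(B^2)_{vv}\le T\bar p_v$. This follows from $\Gamma_>^2\succeq\varepsilon^2B$ in Case 1 and from feasibility in Case 2. Hence $\|u_v\|\le1$. Moreover, $\sum_vs_v^2u_vu_v^\top=B^2/T\preceq I/T$.

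(c) It remains to bound $\kappa_v$. In Case 1, $BAB=\varepsilon\Gamma_>/d_1\preceq\Gamma_>^2/d_1$. In Case 2, $\|\Gamma'\|\le\varepsilon$ gives $A\preceq I/T$, so $BAB\preceq B^2/T$. In both cases $(BAB)_{vv}\le\bar p_v$, so $\kappa_v\le1$.

(d) We have $\sum_vs_v^2\kappa_v=\operatorname{tr}(BAB)\le\varepsilon$. In Case 1, the second bound follows from $\|G_v\|\le s_v$. In Case 2, it follows from $\kappa_v\le1$ and
$$\sum_v\|G_v\|^2=\operatorname{tr}(B\Gamma_\le^2B)/d_1\le\varepsilon .$$

(e) In Case 2, write the matrix as $\sum_v(Gz)_v\,u_vG_v^\top$. Its expected nuclear norm is at most $\sum_v\|G_v\|^2\le\varepsilon$.

In Case 1, put $x_v=(Gz)_v/s_v$, so that $\mathbb Ex_v^2\le1$. The matrix equals
$$\frac1{\sqrt{d_1T}}\sum_{k:\gamma_k>\varepsilon}\gamma_k\,B\operatorname{Diag}(x)q_kq_k^\top .$$
Since $\mathbb E\|\operatorname{Diag}(x)q_k\|\le1$, its expected nuclear norm is at most $\operatorname{tr}\Gamma_>/\sqrt{d_1T}\le\varepsilon$. ∎

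### The best node

*Proof of Corollary 1.* We choose the node weights by optimal design (Kiefer and Wolfowitz, 1960). Let $\mu_v=\nu_v+1/N$, where the probability vector $\nu$ maximizes $\log\det(\mathcal L+TM)$. Put
$$J=(\mathcal L+TM)^{-1},\qquad\delta=T\operatorname{tr}(MJ)=\sum_k\frac T{T+\lambda_k}.$$
First-order optimality gives $J_{vv}\le\sum_u\nu_uJ_{uu}\le\delta/T$ for all $v$. Take $\theta=T\log(2N)$. Then $d_1\le\operatorname{tr}\Gamma\le\delta\log(2N)$.

Fix $v$, and let $h=TJe_v$ and $p=Mh$. The matrix $\mathcal L+TM$ is strictly diagonally dominant with nonpositive off-diagonal entries. Hence $h$ is positive on the connected component of $v$ and zero elsewhere. The identity $\mathcal Lh=T(e_v-p)$ shows that $p$ sums to one.

On that component, apply $(\sqrt x-\sqrt y)^2\le\frac14(x-y)\log(x/y)$ to every edge:
$$\mathcal E(p)\le\frac14(\log h)^\top\mathcal Lh=\frac T4\Big(\log h_v+\sum_up_u\log\frac{\mu_u}{p_u}\Big)\le\frac T4\log(2N).$$
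The last step uses $h_v\le1/\mu_v\le N$, Jensen's inequality, and $\sum_u\mu_u=2$. Thus $p\in\mathcal P_\theta$.

Since $h^\top\mathcal Lh\le T^2J_{vv}\le T\delta$, Cauchy–Schwarz gives
$$R_T(v)-R_T(p)=T\langle e_v-p,\bar f\rangle=\bar f^\top\mathcal Lh\le b\sqrt{\delta T}.$$
By Theorem 2, $R_T(v)\le\big(b+22\sqrt{\log(2N)}\big)\sqrt{\delta T}$.

It remains to bound $\delta$. Suppose $\lambda^{\mathcal L}_{k+1}>0$, and let $P$ be the projection onto the first $k$ eigenvectors of $\mathcal L$. Then
$$J'=\big(\mathcal L+\lambda^{\mathcal L}_{k+1}P+TM\big)^{-1}\preceq I/\lambda^{\mathcal L}_{k+1}.$$
The matrix $TM^{1/2}(J-J')M^{1/2}$ lies between $0$ and $I$ and has rank at most $k$. Therefore $\delta\le k+T\operatorname{tr}(MJ')\le k+2T/\lambda^{\mathcal L}_{k+1}$. ∎
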